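# What AdaFish minimizes: Implicit regularization by the determinant of the generalized Fisher information matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaFish preconditions a low-rank factor by the inverse of a moving average of small generalized Fisher information matrices. This average is correlated with the momentum that it multiplies, so the method generally misses the minimizer of the loss, however small the step sizes become. We ask what it minimizes instead. For well-specified softmax models that are linear in the trained factor, we prove almost sure convergence to a point that minimizes, up to a second-order error, the loss plus an explicit multiple of the log-determinant of the damped generalized Fisher information matrix. This property characterizes AdaFish: no other nonconstant one-sided spectral preconditioner, and no nonconstant entrywise one, has an implicit regularizer on all such models. The same penalty remains valid when its effect is large. On a categorical distribution with arbitrarily many classes, AdaFish asymptotically subtracts $1-\beta_2$ from every class probability, erases the classes below this level, and renormalizes.

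## 1 Introduction

Low-rank adaptation (LoRA) (Hu et al., 2021) fine-tunes a weight matrix through two factors with $r$ rows each. Hu and Li (2024) observed that the generalized Fisher information matrix (Yang et al., 2022) of such a factor is only $r\times r$. Their optimizer, AdaFish, multiplies the momentum by the inverse of a moving average of these matrices. Unlike Adam (Kingma and Ba, 2014), it is nondiagonal and takes no square root. Their convergence theorem lets the momentum parameter $\beta_1$ tend to one with the target accuracy. Their experiments keep $\beta_1$ and $\beta_2$ fixed and decrease the step size. In that regime the momentum and the preconditioner are built from the same recent gradients, and their correlation never disappears.

For Adam, this correlation is known to obstruct convergence (Reddi et al., 2018). Dereich and Jentzen (2024) describe the limit as a zero of an averaged vector field. For strongly convex problems with bounded iterates and large batch size $b$, Dereich et al. (2025) bound the limiting error by $O((1-\beta_2)/b)$. They also show that the error is nonzero for quadratic losses with asymmetric two-point data. Nayak et al. (2026) treat the correlation as an update bias and remove it by cross-fitting. Kar (2026) computes the fixed point of RMSProp for a token that arrives periodically and finds that its probability is underestimated.

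Implicit regularizers of adaptive methods have been derived from other mechanisms, namely finite step sizes (Cattaneo et al., 2023) and slow motion along a manifold of minimizers (Li et al., 2025). These mechanisms do not move an isolated minimizer once the step size vanishes. To our knowledge, the displacement that remains has not been identified with a penalty. The purpose of this paper is to show that, for the particular form of AdaFish, it is one.

### 1.1 Contributions

1. We prove that AdaFish converges globally and almost surely, without assuming bounded iterates. Up to a second-order error, its limit minimizes
$$f(\theta)+\frac{(1-\beta_1)(1-\beta_2)}{b\,(1-\beta_1\beta_2)}\,\log\det\Big(\delta I+\frac{\gamma}{b}F(\theta)\Big),$$
where $f$ is the loss and $F$ is the generalized Fisher information matrix (Theorem 1). The damping $\delta$ may be exponentially small in $1/(1-\beta_2)$.

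2. We show that a preconditioner $\varphi(h)$ has an implicit regularizer on all our models exactly when $\varphi(h)=(\gamma h+\delta I)^{-1}$ (Theorem 2). Both the matrix form and the absence of a square root are necessary.

3. For categorical data we obtain a soft-thresholding law that is uniform in the number of classes (Theorem 3). It covers situations in which a constant fraction of the probability mass is erased.

Table 1 compares these results with the closest earlier ones.

**Table 1.** Results on the limit of adaptive methods with fixed averaging parameters.

| Work | Preconditioner | Setting | Conclusion |
|---|---|---|---|
| Dereich et al. (2025) | diagonal | strongly convex, bounded iterates | error $O((1-\beta_2)/b)$ |
| Kar (2026) | diagonal | a periodically arriving token | explicit fixed point |
| Theorems 1 and 2 | nondiagonal | softmax models | exact leading term, and when it is a penalty |
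| Theorem 3 | nondiagonal | random arrivals, any number of classes | global time-averaged limit |

### 1.2 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $e_c$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. For a probability vector $q$ and a set $\mathcal J$, $q(\mathcal J)=\sum_{c\in\mathcal J}q_c$. Quotients of vectors are entrywise. A scalar function $\varphi$ acts on symmetric matrices through their eigenvalues, and $D\varphi(h)[\Gamma]$ is its derivative at $h$ in the direction $\Gamma$.

## 2 Preliminaries

### 2.1 Softmax models and LoRA

Let $\theta\in\mathbb R^{r\times n}$, let $y$ range over a finite set, and consider
$$p_\theta(y\mid x)\propto p_0(y\mid x)\exp\langle\theta,T(x,y)\rangle \tag{1}$$
with $T$ bounded. The loss $f(\theta)=-\mathbb E\log p_\theta(y\mid x)$ is convex. The gradient on one example is
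$$s=\mathbb E_{y'\sim p_\theta(\cdot\mid x)}T(x,y')-T(x,y).$$
It is bounded, and so is each of its derivatives in $\theta$. **We assume throughout that $s$ has rank at most one.**

This holds for a LoRA softmax layer with logits $z_0(x)+U^\top Vx$ and bounded inputs, when $\theta$ is either factor and the other is held fixed. If $q$ is the predicted distribution, then $s=Vx(q-e_y)^\top$ for $\theta=U$, and $s=U(q-e_y)x^\top$ for $\theta=V$. For $\theta=U$, the redundant common shift of the logits can be removed by using an orthonormal basis of $\mathbf 1^\perp$.

The generalized Fisher information matrix and our penalty are
$$F(\theta)=\mathbb E_x\mathbb E_{y\sim p_\theta(\cdot\mid x)}[ss^\top],\qquad R(\theta)=\log\det\Big(\delta I+\frac\gamma bF(\theta)\Big).$$

### 2.2 AdaFish and other one-sided methods

Let $g_t$ be the average of $s$ at $\theta_t$ over $b$ fresh independent examples. For $\beta_1,\beta_2\in[0,1)$ and a smooth function $\varphi:[0,\infty)\to(0,\infty)$, consider
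$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad h_t=\beta_2h_{t-1}+(1-\beta_2)g_tg_t^\top,$$
$$\theta_{t+1}=\theta_t-\eta_t\,\varphi\Big(\frac{h_t}{1-\beta_2^{t+1}}\Big)\frac{m_t}{1-\beta_1^{t+1}}, \tag{2}$$
with $m_{-1}=0$ and $h_{-1}=0$. AdaFish is the case $\varphi(h)=(\gamma h+\delta I)^{-1}$ with $\gamma,\delta>0$. We omit weight decay, which is an explicit regularizer. The *entrywise variant* of (2) averages the squared entries of $g_t$ and applies $\varphi$ to each entry, as Adam does.

The step sizes are always positive and nonincreasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. We set
$$\varepsilon=1-\beta_2,\quad w_j=\varepsilon\beta_2^j,\quad a_j=(1-\beta_1)\beta_1^j,\quad \kappa=\sum_{j\ge0}a_jw_j=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}.$$
Thus $\kappa\le\varepsilon$, and $\kappa\ge\varepsilon/2$ if $\beta_1\le\beta_2$.

## 3 The mean update of AdaFish

Fix $\theta$, and let $g,g_0,g_1,\dots$ be independent mini-batch gradients at $\theta$. Put $h=\sum_jw_jg_jg_j^\top$, $m=\sum_ja_jg_j$ and $\bar h=\mathbb E[gg^\top]$. The mean update and the mean preconditioner are
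$$M(\theta)=\mathbb E[\varphi(h)m],\qquad Q(\theta)=\mathbb E[\varphi(h)].$$

### 3.1 Expansion of the mean update

**Lemma 1.** *Uniformly in $\theta,\beta_1,\beta_2$, we have $Q=\varphi(\bar h)+O(\varepsilon)$ and*
$$M=Q\nabla f+\kappa\,\mathbb E\big[D\varphi(\bar h)[gg^\top](g-\nabla f)\big]+O(\kappa\varepsilon).$$
*Moreover, $Q$ is uniformly positive definite with bounded derivative, and both $M-Q\nabla f$ and its derivative are $O(\kappa)$.*

*Proof.* All matrices involved stay in a compact convex set of positive semidefinite matrices, on which $\varphi$ is smooth and positive definite. Let $\Gamma_j=g_jg_j^\top-\bar h$ and $h^{(j)}=h-w_j\Gamma_j$. Both $h$ and $h^{(j)}$ have mean $\bar h$ and variance $O(\sum_i w_i^2)=O(\varepsilon)$. Taylor's formula therefore gives $Q=\varphi(\bar h)+O(\varepsilon)$ and $\mathbb E\,D\varphi(h^{(j)})=D\varphi(\bar h)+O(\varepsilon)$.

Since $h^{(j)}$ is independent of $g_j$,
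$$M-Q\nabla f=\sum_ja_j\,\mathbb E\big[(\varphi(h)-\varphi(h^{(j)}))(g_j-\nabla f)\big].$$
The $j$-th integrand and its derivative in $\theta$ are $O(w_j)$. By independence, its expectation is $w_j\mathbb E[D\varphi(\bar h)[\Gamma_j](g_j-\nabla f)]+O(w_j\varepsilon)$. The term $-\bar h$ in $\Gamma_j$ contributes zero. Summing over $j$ completes the proof. ∎

At a point $\theta^*$ with $\nabla f(\theta^*)=0$, we define the *bias*
$$B=\varphi(\bar h)^{-1}\,\mathbb E\big[D\varphi(\bar h)[gg^\top]\,g\big]. \tag{3}$$

### 3.2 Connection with the determinant

**Lemma 2.** *For AdaFish, with $P=\varphi(\bar h)$,*
$$B=-\frac{\gamma}{b^2}\,\mathbb E\big[\operatorname{tr}(s^\top Ps)\,s\big].$$
*If the labels follow $p_{\theta^*}$, then $B=\nabla R(\theta^*)/b$.*

*Proof.* At $\theta^*$, the gradient $g$ is an average of $b$ independent centered copies of $s$. Hence $\bar h=\mathbb E[ss^\top]/b$, and the third moments of $g$ are $b^{-2}$ times those of $s$. Since $D\varphi(\bar h)[\Gamma]=-\gamma P\Gamma P$, we get $B=-\gamma b^{-2}\mathbb E[ss^\top Ps]$. For a matrix of rank at most one, $ss^\top Ps=\operatorname{tr}(s^\top Ps)\,s$. This proves the first claim.

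Now differentiate $F$ in a direction $\Theta$. We have $\partial_\Theta p_\theta=-\langle s,\Theta\rangle p_\theta$. The derivative $\partial_\Theta s$ does not depend on $y$, and $s$ has conditional mean zero under $p_\theta$. Thus $\partial_\Theta F=-\mathbb E_\theta[\langle s,\Theta\rangle ss^\top]$, and
$$\nabla R(\theta)=-\frac\gamma b\,\mathbb E_\theta\Big[\operatorname{tr}\Big(s^\top\big(\delta I+\tfrac\gamma bF(\theta)\big)^{-1}s\Big)\,s\Big]. \tag{4}$$
When the labels follow $p_{\theta^*}$, we have $\bar h=F(\theta^*)/b$, and the second claim follows. ∎

The first formula says that AdaFish discounts each example in proportion to its leverage $\operatorname{tr}(s^\top Ps)$. The second says that these discounts add up to the gradient of a log-determinant.

### 3.3 Extension to two factors

Suppose that both LoRA factors are trained and that $(U,V)$ represents the true label distribution. Lemmas 1 and 2 then apply to each factor separately. The mean update of $U$ is $(\kappa/b)P_U\nabla_UR_U+O(\kappa\varepsilon)$, where $P_U$ and $R_U$ are formed from the generalized Fisher information matrix of $U$. The same holds for $V$. Each factor therefore descends its own determinant. The convergence theorems below concern one trained factor.

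## 4 Convergence analysis

**Assumption 1.** The loss $f$ has a minimizer $\theta^*$ at which $H=\operatorname{Hess}f(\theta^*)$ is positive definite.

We first locate the limit for an arbitrary preconditioner and data distribution.

**Proposition 1.** *Under Assumption 1, there are $\varepsilon_0,C>0$, independent of $\beta_1$, $\theta_0$ and the step sizes, with the following property. If $\varepsilon\le\varepsilon_0$, then the iterates (2) converge almost surely to a deterministic point $\theta_\infty$, and*
$$\|\theta_\infty-\theta^*+\kappa H^{-1}B\|\le C\kappa\varepsilon .$$
*The same holds for the entrywise variant, with the entrywise version of (3).*

**Theorem 1.** *Suppose that Assumption 1 holds and the labels follow $p_{\theta^*}$. There are $\varepsilon_0,C,C_0>0$, depending only on the model, the data distribution, $b$ and $\gamma$, with the following property. If $\varepsilon\le\varepsilon_0$, $\beta_1\le\beta_2$ and $e^{-C_0/\varepsilon}\le\delta\le1$, then AdaFish converges almost surely from every initial point, and its limit satisfies*
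$$\Big\|\theta_\infty-\operatorname*{argmin}_\theta\Big\{f(\theta)+\frac\kappa bR(\theta)\Big\}\Big\|\le C\kappa\varepsilon .$$
*The minimizer in this formula is unique.*

When $\nabla R(\theta^*)\ne0$, the displacement from $\theta^*$ has order $\kappa$, so the theorem gives its exact leading term.

**Remark 1.** The penalty has the form used in minimum message length estimation (Wallace and Freeman, 1987), with the $r\times r$ matrix $F$ in place of the full Fisher information matrix. Its sign is opposite to that of the bias-reducing penalty of Firth (1993).

We say that $\varphi$ *has an implicit regularizer* on a model if there is a $C^1$ function $\tilde R$, not depending on $\theta^*$, such that
$$\theta_\infty=\theta^*-\frac\kappa bH^{-1}\nabla\tilde R(\theta^*)+o(\kappa)\qquad(\beta_2\to1)$$
whenever the labels follow $p_{\theta^*}$ and Assumption 1 holds. This is the first-order displacement that the penalty $(\kappa/b)\tilde R$ would cause.

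**Theorem 2.** *Fix $b$. The method (2) has an implicit regularizer on every model of Section 2.1 if and only if $\varphi(h)=(\gamma h+\delta I)^{-1}$ for some $\gamma\ge0$ and $\delta>0$. The entrywise variant has one on every such model if and only if $\varphi$ is constant.*

Theorem 1 fixes the model while $\varepsilon\to0$, so the penalty is a small perturbation there. We now let the model grow. Take $r=K$, $n=1$, $b=1$ and no input. The prediction is $q_t=\operatorname{softmax}(\theta_t)\in\mathbb R^K$, and the labels are independent draws from a probability vector $p$ with positive entries. Define
$$Z=\sum_{c=1}^K(p_c-\varepsilon)_+,\qquad \pi_c=\frac{(p_c-\varepsilon)_+}{Z}.$$

**Theorem 3.** *For every $\beta_1\in[0,1)$ and $Z_0,\zeta\in(0,1)$, there is an $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $0<\delta\le\varepsilon_0\gamma\varepsilon$. Then, for every $K$, every $p$ with $Z\ge Z_0$ and every initial point, AdaFish satisfies*
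$$\limsup_{t\to\infty}\frac{\sum_{i<t}\eta_i\|q_i-\pi\|_1}{\sum_{i<t}\eta_i}\le\zeta\qquad\text{almost surely.}$$

For example, let one class have probability $1/2$ and every other class have probability at most $\varepsilon$. The model can represent $p$ exactly, yet on average AdaFish gives the first class a probability close to one. The subtraction resembles absolute discounting in language modeling (Ney et al., 1994), but the removed mass goes to the frequent classes.

**Remark 2.** The vector $\pi$ is what the penalty of Theorem 1 predicts. Here $\kappa=\varepsilon(1+O(\varepsilon))$, and the minimizers of $f+\varepsilon R$ tend to $\pi$ as $\delta\to0$.

To see this, take $\gamma=1$ and put $u_c=q_c/(q_c+\delta)$. Since $F=\operatorname{diag}(q)-qq^\top$, we have $e^R=\delta\sum_cu_c\cdot\prod_c(q_c+\delta)$. The optimality condition, with multiplier $\mu$, is
$$\mu q_c=p_c-\varepsilon u_c\Big(1+\frac{1-u_c}{\sum_ju_j}\Big).$$
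As $\sum_ju_j\ge1/(1+\delta)$, the right side lies in $[p_c-\varepsilon(1+\delta),\,p_c]$. Hence $\mu\le1$, and $\mu$ is bounded away from zero. At any limit point, $q_c>0$ forces $\mu q_c=p_c-\varepsilon$, while $q_c=0$ forces $p_c\le\varepsilon$. So the limit is $\pi$.

## 5 Conclusion

With fixed averaging parameters, AdaFish penalizes the log-determinant of the matrix that it uses for preconditioning. It is the only nonconstant one-sided spectral rule whose bias is always a penalty, and on categorical data this penalty can erase much of the distribution. Two extensions remain open: convergence when both LoRA factors are trained, and a version of Theorem 3 with input features and larger batches.

## References

- A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- M. D. Cattaneo, J. M. Klusowski and B. Shigida. On the implicit bias of Adam. arXiv:2309.00079, 2023.
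- S. Dereich, T. Do, A. Jentzen and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.
- S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.
- D. Firth. Bias reduction of maximum likelihood estimates. *Biometrika*, 80, 1993.
- B. S. Goh. Global stability in many-species systems. *The American Naturalist*, 111, 1977.
- E. J. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
- J. Hu and Q. Li. AdaFish: Fast low-rank parameter-efficient fine-tuning by using second-order information. arXiv:2403.13128, 2024.
- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.
- S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.
- D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.
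- X. Li, H. Wen and K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. arXiv:2511.02773, 2025.
- N. Nayak et al. Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756, 2026.
- H. Ney, U. Essen and R. Kneser. On structuring probabilistic dependences in stochastic language modelling. *Computer Speech and Language*, 8, 1994.
- S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- C. S. Wallace and P. R. Freeman. Estimation and inference by compact coding. *Journal of the Royal Statistical Society B*, 49, 1987.
- M. Yang, D. Xu, Q. Cui, Z. Wen and P. Xu. An efficient Fisher matrix approximation method for large-scale neural network optimization. *IEEE TPAMI*, 2022.

## Appendix A. Proofs of Proposition 1 and Theorem 1

We begin with an averaging lemma. Its proof is the standard Poisson equation argument (Benveniste et al., 1990), and it does not use Assumption 1.

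**Lemma 3.** *If $\mathcal V$ has a bounded and Lipschitz gradient, then*
$$\mathcal V(\theta_t)+\sum_{i<t}\eta_i\langle\nabla\mathcal V(\theta_i),M(\theta_i)\rangle$$
*converges almost surely to a finite limit.*

*Proof.* The states $z_t=(m_t,h_t)$ stay in a compact convex set on which $\Xi(m,h)=\varphi(h)m$ is smooth. The corrections $1-\beta_1^{t+1}$ and $1-\beta_2^{t+1}$ change the update by $O(\beta^t)$, where $\beta=\max(\beta_1,\beta_2)$. By Taylor's formula, it suffices to prove that
$$\sum_t\eta_t\langle\nabla\mathcal V(\theta_t),\Xi(z_t)-M(\theta_t)\rangle$$
converges.

Let $z^k$ be obtained from $z$ by $k$ steps of the moment recursions with $\theta$ frozen. Couple it to the stationary state through the same $k$ batches. The two states then differ by $O(\beta^k)$, and so do their derivatives in $\theta$. Hence
$$\Pi(\theta,z)=\sum_{k\ge1}\big(\mathbb E\,\Xi(z^k)-M(\theta)\big)$$
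is bounded and Lipschitz in $\theta$. By the Markov property,
$$d_t=\Xi(z_t)-M(\theta_t)+\Pi(\theta_t,z_t)-\Pi(\theta_t,z_{t-1})$$
is a bounded martingale difference. Its contribution converges because $\sum\eta_t^2<\infty$. After summation by parts, the terms involving $\Pi$ are $O(\eta_t-\eta_{t+1}+\eta_t^2)$, which is summable. ∎

*Proof of Proposition 1.* Let $P$ denote left multiplication by $\varphi(\bar h(\theta^*))$, which is a self-adjoint positive definite operator. Lemma 1 gives
$$DM(\theta)=PH+O(\varepsilon+\|\theta-\theta^*\|).$$
Hence there are $C_1>0$ and a ball $\mathcal B$ in the $H$-norm around $\theta^*$, both independent of small $\varepsilon$, such that
$$\langle H(\theta-\theta'),M(\theta)-M(\theta')\rangle\ge C_1\|\theta-\theta'\|^2\qquad(\theta,\theta'\in\mathcal B). \tag{5}$$
Since $M(\theta^*)=O(\kappa)$, the field $M$ points outward on the boundary of $\mathcal B$. It therefore has a unique zero $\theta_\infty$ in $\mathcal B$, and $\theta_\infty-\theta^*=O(\kappa)$. Evaluating Lemma 1 there gives $P(H(\theta_\infty-\theta^*)+\kappa B)=O(\kappa\varepsilon)$, which is the stated expansion.

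Choose $\ell>0$ such that $\{f\le f(\theta^*)+2\ell\}\subset\mathcal B$. On $\{f\ge f(\theta^*)+\ell\}$, convexity bounds $\|\nabla f\|$ away from zero. On this set, $\langle\nabla f,M\rangle=\langle\nabla f,Q\nabla f\rangle+O(\kappa)$ is bounded below by a positive constant for small $\varepsilon$.

Apply Lemma 3 with $\mathcal V=f$. Since $f$ is bounded below and $\sum\eta_t=\infty$, we have $f(\theta_t)<f(\theta^*)+\ell$ infinitely often. During an excursion above that level, $f$ rises by an amount that tends to zero as the starting time grows. Hence $\theta_t\in\mathcal B$ eventually.

Now apply Lemma 3 to a smooth compactly supported function equal to $\langle\theta-\theta_\infty,H(\theta-\theta_\infty)\rangle$ on $\mathcal B$. By (5), the sum $\sum\eta_t\|\theta_t-\theta_\infty\|^2$ is finite and $\mathcal V(\theta_t)$ converges. Its limit must be zero.

This argument and Lemmas 1 and 3 use only two properties of the method. The second moment averages a quadratic function of the gradients, and the preconditioner is a self-adjoint positive definite operator depending smoothly on it. They therefore cover the entrywise variant. ∎

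*Proof of Theorem 1.* We first remove the dependence of the constants on $\delta$. The matrix $F^*=F(\theta^*)$ is positive definite, because it is the sum of the diagonal blocks of $H$. Given the input, the covariance of $s$ under the true labels does not depend on $\theta$. Thus $\bar h(\theta)\succeq F^*/b$ for every $\theta$. Hoeffding's inequality gives $h\succeq F^*/(2b)$ outside an event of probability $O(e^{-C_2/\varepsilon})$.

Choose a positive smooth $\tilde\varphi$ that agrees with $\varphi$ on $[\lambda_{\min}(F^*)/(4b),\infty)$ and whose bounds on compact sets are uniform in $\delta\in(0,1]$. Replacing $\varphi$ by $\tilde\varphi$ leaves $B$ unchanged. It changes $M$ and $DM$ by $O(\delta^{-2}e^{-C_2/\varepsilon})$. With $C_0=C_2/4$, this is $O(\kappa\varepsilon)$, since $\kappa\ge\varepsilon/2$.

The preceding proof therefore applies to $M$ with constants independent of $\delta$. By Lemma 2,
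$$\theta_\infty=\theta^*-\frac\kappa bH^{-1}\nabla R(\theta^*)+O(\kappa\varepsilon).$$

The function $f+\kappa R/b$ has a minimizer, because $f$ is coercive and $R$ is bounded below. Formula (4) gives $\|\nabla R\|\le r\sup\|s\|$, so every minimizer is within $O(\kappa)$ of $\theta^*$. Near $\theta^*$, the derivatives of $R$ are bounded uniformly in $\delta$, and $f+\kappa R/b$ is strongly convex. The minimizer is therefore unique and equals $\theta^*-(\kappa/b)H^{-1}\nabla R(\theta^*)+O(\kappa^2)$. ∎

## Appendix B. Proof of Theorem 2

By Proposition 1, an implicit regularizer exists exactly when $\theta^*\mapsto B(\theta^*)$ is a gradient field. Lemma 2 proves sufficiency, and $B=0$ for constant $\varphi$.

For necessity, take $r=2$, $n=1$ and no input. Under $p_0$, let $T=\pm(\alpha_1\xi,\alpha_2)$, where $\alpha_1,\alpha_2>0$ and the sign is fair. The variable $\xi$ is independent of the sign, and equals $2$ with probability $1/3$ and $-1$ otherwise.

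Let $\psi(\theta)=\log\mathbb E_{p_0}e^{\langle\theta,T\rangle}$, and denote its partial derivatives by subscripts. Assumption 1 holds for every $\theta^*$. Under $p_\theta$ we have $\bar h=\nabla^2\psi/b$ and $\mathbb E[s_is_js_k]=-\psi_{ijk}$. At $\theta=0$, all third derivatives of $\psi$ vanish by symmetry, and
$$\bar h=\operatorname{diag}(\lambda_1,\lambda_2)=\operatorname{diag}(2\alpha_1^2,\alpha_2^2)/b,\qquad\psi_{1112}=2\alpha_1^3\alpha_2,\qquad\psi_{1222}=0.$$
The numbers $\lambda_1,\lambda_2>0$ are arbitrary.

At a diagonal matrix, $D\varphi(\bar h)[\Gamma]_{ik}=\varphi^{[1]}(\lambda_i,\lambda_k)\Gamma_{ik}$, where $\varphi^{[1]}$ is the divided difference (Bhatia, 1997, Section V.3). Formula (3) is linear in the third derivatives of $\psi$, with smooth coefficients. Since these derivatives vanish at zero,
$$\partial_lB_i(0)=-\frac1{b^2}\sum_k\frac{\varphi^{[1]}(\lambda_i,\lambda_k)}{\varphi(\lambda_i)}\,\psi_{ikkl}(0).$$
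The condition $\partial_2B_1=\partial_1B_2$ becomes
$$\frac{\varphi'(\lambda_1)}{\varphi(\lambda_1)}=\frac{\varphi(\lambda_2)-\varphi(\lambda_1)}{(\lambda_2-\lambda_1)\varphi(\lambda_2)}\qquad(\lambda_1\ne\lambda_2).$$
Equivalently,
$$\frac1{\varphi(\lambda_2)}=\frac1{\varphi(\lambda_1)}-(\lambda_2-\lambda_1)\frac{\varphi'(\lambda_1)}{\varphi(\lambda_1)^2}.$$
Thus $1/\varphi$ is affine, and its positivity on $[0,\infty)$ gives the claimed form.

For the entrywise variant, only the term $k=i$ occurs. The same condition then reads $\varphi'(\lambda_1)=0$. ∎

## Appendix C. Proof of Theorem 3

After rescaling $\delta$ and the step sizes, we may take $\gamma=1$. Write $\beta=\beta_2$, and fix $\sigma\in(0,Z_0/2]$, to be chosen later. Throughout, $\varepsilon$ and $\delta/\varepsilon$ are small. The symbol $o(1)$ denotes a quantity that vanishes with them, for fixed $\beta_1,Z_0,\zeta,\sigma$, uniformly in $K$, $p$ and $q$.

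Let $\mathcal I=\{c:p_c>(1+\sigma)\varepsilon\}$, and let $\mathcal J$ be its complement. Put
$$Z_\sigma=\sum_{c\in\mathcal I}(p_c-\varepsilon),\qquad \bar\pi_c=\frac{p_c-\varepsilon}{Z_\sigma}\ \text{ on }\mathcal I,\qquad\bar\pi_c=0\ \text{ on }\mathcal J.$$
At most $1/\varepsilon$ classes have $p_c>\varepsilon$. Therefore
$$Z_0/2\le Z_\sigma\le1,\qquad\|\bar\pi-\pi\|_1\le2\sigma/Z_0. \tag{6}$$

### C.1 The update in closed form

Fix $q$, and let $y_0,y_1,\dots$ be independent labels. Put $\nu=\sum_jw_je_{y_j}$ and $\tilde\nu=\sum_ja_je_{y_j}$. Then
$$m=q-\tilde\nu,\qquad h=\sum_c\nu_c(e_c-q)(e_c-q)^\top.$$
The step direction $u=-(h+\delta I)^{-1}m$ is orthogonal to $\mathbf 1$. The derivative of $\log q$ along $u$ is $z=u-\langle q,u\rangle\mathbf 1$. Define
$$N=\operatorname{diag}(\nu)+\delta(I-\mathbf 1\mathbf 1^\top/K),\qquad G=N^{-1}.$$
The equation for $u$ becomes $Nz=\tilde\nu-(1-\langle\nu,z\rangle)q$. Since $\langle q,z\rangle=0$, we obtain
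$$z=G\tilde\nu-\frac\rho S\,Gq,\qquad\rho=\langle q,G\tilde\nu\rangle,\qquad S=\langle q,Gq\rangle.$$

Let $D_c=1/(\nu_c+\delta)$ and $\Lambda=\langle D,\nu\rangle$. The Sherman–Morrison formula gives
$$G=\operatorname{diag}(D)+\delta DD^\top/\Lambda. \tag{7}$$
Thus $G$ has positive entries. We also have $G\nu=\mathbf 1$ and $G\preceq\operatorname{diag}(1/\nu)$. By the Cauchy–Schwarz inequality,
$$S\ge\frac{\langle q,\chi\rangle^2}{\langle\chi,N\chi\rangle}\quad\text{for every }\chi\ne0. \tag{8}$$
Taking $\chi=\mathbf 1$ gives $S\ge1$.

The positive numbers $A_c=\mathbb E(G\tilde\nu)_c$ do not depend on $q$. Put $A_c'=A_c$ on $\mathcal I$ and $A'_c=2A_c$ on $\mathcal J$. We use a function of the Volterra type (Goh, 1977):
$$\mathcal V(\theta)=\sum_c\frac{q_c-\bar\pi_c\log q_c}{A_c'}\ge0.$$
Its gradient in $\theta$ is bounded and Lipschitz. Its drift $\dot{\mathcal V}=-\langle\nabla\mathcal V,M\rangle$ equals $\mathbb E\langle(q-\bar\pi)/A',z\rangle$, that is,
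$$\dot{\mathcal V}=-\frac{q(\mathcal J)}2-\mathbb E\Big[\rho\,\frac YS\Big],\qquad Y=\Big\langle\frac{q-\bar\pi}{A'},Gq\Big\rangle. \tag{9}$$

### C.2 Three estimates

Let $n_\varepsilon=\lfloor1/\varepsilon\rfloor$, and let $\nu^{ij}$ be the value of $\nu$ after $y_i$ and $y_j$ are exchanged. For $i,j<n_\varepsilon$, the exchange affects at most two coordinates of $\nu$. Each changes by at most $\varepsilon$ and by a factor in $[1/3,3]$. By (7), each entry of $G$ changes by a factor in $[1/27,27]$. For a function $\Psi(\nu)\ge0$, write
$$\Psi^*=\max_{i,j<n_\varepsilon}\Psi(\nu^{ij}).$$

**Lemma 4.** *Let $v(\nu)$ be any of the vectors $Gq$, $Ge_c$, $D/\Lambda$ and $e_c/\nu_c$. Then $\mathbb E[\langle v,\tilde\nu\rangle\Psi]\le55\,\mathbb E\Psi^*$. In particular,*
$$A_c\le55,\qquad\mathbb E[\rho\Psi]\le55\,\mathbb E\Psi^*.$$

*Proof.* In each case, $v\ge0$, $\langle v,\nu\rangle=1$ and $v(\nu^{ij})\le27v(\nu)$. For $i,j<n_\varepsilon$, exchangeability gives $\mathbb E[v_{y_i}\Psi]\le27\,\mathbb E[v_{y_j}\Psi^*]$. Multiply by $w_j$ and sum over $j<n_\varepsilon$. These weights total at least $1/2$, and $\sum_jw_jv_{y_j}=1$. Hence $\mathbb E[v_{y_i}\Psi]\le54\,\mathbb E\Psi^*$ for $i<n_\varepsilon$.

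For $i\ge n_\varepsilon$ and small $\varepsilon$, we have $a_i\le w_i$, so $\sum_{i\ge n_\varepsilon}a_iv_{y_i}\le1$. Adding the two contributions proves the bound. ∎

For $c\in\mathcal I$, define
$$X_c=\frac{p_c-\varepsilon}{A_c\nu_c}.$$

**Lemma 5.** *Uniformly over $c\in\mathcal I$, we have $A_c\ge1/3$, the variables $X_c$ are uniformly integrable, and*
$$\mathbb EX_c=1+o(1),\qquad\mathbb E[X_c\,\delta D_c]=o(1).$$
*If $p_c>\sqrt\varepsilon$, then also $\mathbb E|X_c-1|=o(1)$ and $\mathbb E[X_c\min(1,\varepsilon/\nu_c)]=o(1)$.*

*Proof.* Put $\alpha=p_c/\log(1/\beta)$, which is at least $1+3\sigma/4$ for small $\varepsilon$. Using $1-e^{-x}\ge x/(1+x)$ and comparing the sum with an integral, we get
$$\mathbb Ee^{-t\nu_c}\le\exp\Big(-p_c\sum_j\frac{tw_j}{1+tw_j}\Big)\le(1+t\varepsilon)^{-\alpha}.$$
Let $k=1+\sigma/2$. Integrating against $t^{k-1}/\Gamma(k)$ yields $\mathbb E\nu_c^{-k}\le\varepsilon^{-k}\Gamma(\alpha-k)/\Gamma(\alpha)$. Thus $\mathbb E(p_c/\nu_c)^k$ is bounded in terms of $\sigma$, and $p_c/\nu_c$ is uniformly integrable. Since $\delta D_c\le\min\{1,(\delta/\varepsilon)p_c/\nu_c\}$, both $\mathbb E[\delta D_c]$ and $\mathbb E[(p_c/\nu_c)\delta D_c]$ are $o(1)$.

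Write $\nu_c=\varepsilon1_{\{y_0=c\}}+\beta\nu'_c$, where $\nu_c'$ has the law of $\nu_c$ and is independent of $y_0$. Then $\mathbb E[1_{\{y_0\ne c\}}/\nu_c]=(1-p_c)\beta^{-1}\mathbb E[1/\nu_c]$. This gives the identity that produces the threshold:
$$\mathbb E\Big[\frac{1_{\{y_0=c\}}}{\nu_c}\Big]=\frac{p_c-\varepsilon}{\beta}\,\mathbb E\Big[\frac1{\nu_c}\Big]. \tag{10}$$
By Jensen's inequality, the left side is at least $p_c/(\varepsilon+\beta p_c)\ge1/2$.

Exchanging $y_0$ and $y_j$ shows that $\mathbb E[1_{\{y_j=c\}}/\nu_c]$ lies between $\beta^j$ and $\beta^{-j}$ times (10). Since $\sum_ja_j\beta^{\pm j}=1+o(1)$,
$$\mathbb E[\tilde\nu_c/\nu_c]=(1+o(1))(p_c-\varepsilon)\,\mathbb E[1/\nu_c]\ge\tfrac12-o(1).$$
By (7),
$$(G\tilde\nu)_c-\frac{\tilde\nu_c}{\nu_c}=\delta D_c\Big(\frac{\langle D,\tilde\nu\rangle}\Lambda-\frac{\tilde\nu_c}{\nu_c}\Big).$$
Lemma 4 with $\Psi=\delta D_c$ shows that this has expectation $o(1)$. Hence $A_c\ge1/3$, $\mathbb EX_c=1+o(1)$ and $X_c\le3p_c/\nu_c$, which proves the first group of claims.

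Finally, $\mathbb E\nu_c=p_c$ and $\operatorname{Var}\nu_c\le\varepsilon p_c$. If $p_c>\sqrt\varepsilon$, then $\nu_c/p_c\to1$ in probability, uniformly. Uniform integrability gives the last two claims. ∎

We use the following fact about negative association (Joag-Dev and Proschan, 1983). For distinct classes $c$ and $c'$, bounded nonincreasing functions of $(1_{\{y_j=c\}})_j$ and of $(1_{\{y_j=c'\}})_j$ have nonpositive covariance.

**Lemma 6.** *Suppose that $\sum_{c\in\mathcal I}|\omega_c|\le7$, and that $|\omega_c|\le\varepsilon^{1/10}$ whenever $p_c\le\sqrt\varepsilon$. Then $\Psi=|\sum_{c\in\mathcal I}\omega_c(X_c-1)|$ satisfies $\mathbb E\Psi^*=o(1)$.*

*Proof.* Classes with $p_c>\sqrt\varepsilon$ contribute $o(1)$ to $\mathbb E\Psi$ by Lemma 5. For the others, replace $X_c$ by $\min(X_c,L)$. The resulting $L^1$ error is uniformly small when $L$ is large. Split the weights by sign. By negative association, each truncated sum has variance at most $7L^2\varepsilon^{1/10}$. Since $\mathbb EX_c=1+o(1)$, we conclude that $\mathbb E\Psi=o(1)$.

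An exchange changes at most two of the $X_c$, each by at most $6X_c\min(1,\varepsilon/\nu_c)$. Thus
$$\Psi^*\le\Psi+12\max_c|\omega_c|X_c\min(1,\varepsilon/\nu_c).$$
Over the classes with $p_c>\sqrt\varepsilon$, bound the maximum by the sum and use Lemma 5. Over the others, the maximum is at most $L\varepsilon^{1/10}+\sum_c|\omega_c|X_c1_{\{X_c>L\}}$, and uniform integrability applies again. ∎

### C.3 The drift

Let $\Omega=(6/Z_0)\sum_{c\in\mathcal I}\bar\pi_cX_c$, so that $\mathbb E\Omega\le7/Z_0$. By (6) and Lemma 5,
$$\Big\langle\frac{\bar\pi}A,G\frac{\bar\pi}A\Big\rangle\le\sum_{c\in\mathcal I}\frac{\bar\pi_c^2}{A_c^2\nu_c}\le\Omega.$$
Since $G$ has positive entries and $A_c'\le110$, the Cauchy–Schwarz inequality gives
$$Y\ge\frac S{110}-\sqrt{S\Omega}\ge\frac S{220}-55\,\Omega. \tag{11}$$
Also, $\mathbb E\rho=\langle q,A\rangle$ lies in $[q(\mathcal I)/3,\,55]$.

Fix the following constants, none of which depends on $\sigma$:
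$$d=\frac\zeta4,\qquad\vartheta=\frac{d^2/2}{d^2/2+330/Z_0},\qquad\Delta=\frac\vartheta{1400},\qquad\lambda=\min\Big\{\frac{d^2}6,\frac{d\Delta Z_0}{111}\Big\}.$$
Call $q$ *spiked* if some class has $p_c\le\sqrt\varepsilon$ and $q_c\ge\varepsilon^{1/8}$.

**Case 1: $q$ is spiked, or $q(\mathcal J)\ge\lambda$.** We claim that
$$\mathbb E[1/S]\le72\sigma/\lambda^2+o(1). \tag{12}$$
If $q$ is spiked at $c$, then $1/S\le(\nu_c+\delta)/q_c^2$, which has expectation $o(1)$.

Suppose instead that $q$ is not spiked and $q(\mathcal J)\ge\lambda$. We apply (8) with a vector that favors rare classes that have not been seen recently. Let $j_*=\lfloor1/(\sigma\varepsilon)\rfloor$, $\tau_c=\min\{j:y_j=c\}$ and $\varrho_c=(1-p_c)/\beta$. Set $\chi_c=0$ on $\mathcal I$. On $\mathcal J$, set
$$\chi_c=\frac{\beta^{-\min(\tau_c,j_*)}}{\Phi_c},\qquad\Phi_c=\mathbb E\beta^{-\min(\tau_c,j_*)}=1+\varepsilon\sum_{j=1}^{j_*}\varrho_c^j.$$
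On $\mathcal J$ we have $\varrho_c\ge1-\sigma\varepsilon/\beta$, so $\Phi_c\ge1/(3\sigma)$ for small $\varepsilon$. Moreover, $\mathbb E[\nu_c\mid\tau_c=j]=\beta^j(\varepsilon+\beta p_c)\le3\varepsilon\beta^j$. Splitting the sum over $j$ at $j_*$ gives
$$\Phi_c^2\,\mathbb E[\nu_c\chi_c^2]\le3p_c\Big(\varepsilon\sum_{j=0}^{j_*}\varrho_c^j+\varrho_c^{j_*}\Big)\le6p_c\Phi_c.$$
The last step uses $\varrho_c^{j_*}=\beta^{-j_*}\Pr(\tau_c\ge j_*)\le\Phi_c$. Hence $\mathbb E\sum_c\nu_c\chi_c^2\le18\sigma$.

The factor $\beta^{-2j_*}$ is bounded in terms of $\sigma$. For $c\in\mathcal J$, we have $\operatorname{Var}\chi_c\le\beta^{-2j_*}\Pr(\tau_c<j_*)\le\beta^{-2j_*}j_*p_c$. Therefore
$$\delta\,\mathbb E\|\chi-\mathbf 1\|^2\le\delta\big(1/\varepsilon+\beta^{-2j_*}j_*\big)=o(1).$$
Since $\langle\chi,N\chi\rangle\le\sum_c\nu_c\chi_c^2+\delta\|\chi-\mathbf 1\|^2$, it follows that $\mathbb E\langle\chi,N\chi\rangle\le18\sigma+o(1)$.

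The variable $\langle q,\chi\rangle$ has mean $q(\mathcal J)\ge\lambda$. By negative association, its variance is at most $\beta^{-2j_*}\varepsilon^{1/8}=o(1)$. Use (8) on the event $\langle q,\chi\rangle\ge\lambda/2$, and use $S\ge1$ elsewhere. This proves (12).

The function $\Psi=\sqrt{\Omega/S}$ satisfies $\Psi^*\le9\Psi$. By (9), (11), Lemma 4 and the Cauchy–Schwarz inequality,
$$\dot{\mathcal V}\le-\frac{q(\mathcal J)}2-\frac{q(\mathcal I)}{330}+495\sqrt{\mathbb E\Omega\cdot\mathbb E[1/S]}.$$
We now choose $\sigma\le\zeta Z_0/8$ so small that $495\sqrt{(7/Z_0)(73\sigma/\lambda^2)}\le1/660$. Then $\dot{\mathcal V}\le-1/660\le-\Delta$ in Case 1.

**Case 2: $q$ is not spiked and $q(\mathcal J)<\lambda$.** Split $Y=Y_1+Y_2$ according to the two terms of (7). The rank-one term satisfies
$$Y_2\ge\frac\delta\Lambda\Big(\frac{\langle q,D\rangle^2}{110}-\langle q,D\rangle\Big\langle\frac{\bar\pi}A,D\Big\rangle\Big)\ge-\frac{110\,\delta}{4\Lambda}\Big\langle\frac{\bar\pi}A,D\Big\rangle^2.$$
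By the Cauchy–Schwarz inequality, $\langle\bar\pi/A,D\rangle^2\le\Lambda\sum_{c\in\mathcal I}\bar\pi_c^2D_c/(A_c^2\nu_c)$. Hence
$$Y_2\ge-\frac{165}{Z_0}\sum_{c\in\mathcal I}\bar\pi_cX_c\,\delta D_c.$$

In the diagonal term $Y_1$, the classes in $\mathcal J$ contribute a nonnegative amount. For $c\in\mathcal I$ and $t\in[0,1]$, we have
$$(q_c-\bar\pi_c)q_c\ge\bar\pi_c\omega_c,\qquad\omega_c=(q_c-\bar\pi_c)+2t|q_c-\bar\pi_c|-t^2\bar\pi_c.$$
Because $q$ is not spiked, these weights satisfy the hypotheses of Lemma 6. Since $\bar\pi_cD_c/A_c=X_c(1-\delta D_c)/Z_\sigma$, we obtain
$$Y_1\ge\frac1{Z_\sigma}\sum_{c\in\mathcal I}\omega_cX_c(1-\delta D_c).$$
An exchange changes $X_c\,\delta D_c$ by a factor of at most $9$. Lemmas 5 and 6 therefore give a function $\Psi_1\ge0$ with $\mathbb E\Psi_1^*=o(1)$ and
$$Y\ge\frac{2t\|q-\bar\pi\|_1-t^2-(1+2t)\,q(\mathcal J)}{Z_\sigma}-\Psi_1. \tag{13}$$

First take $t=0$. Since $S\ge1$, we have $Y/S\ge-2\lambda/Z_0-\Psi_1$. By (9) and Lemma 4,
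$$\dot{\mathcal V}\le110\lambda/Z_0+o(1)\le d\Delta.$$

If moreover $\|q-\bar\pi\|_1\ge d$, take $t=d$. Then (13) gives $Y\ge d^2/2-\Psi_1$. Lemma 6 with $\omega=\bar\pi$ and the second bound in (11) give
$$Y\ge\frac S{220}-\frac{330}{Z_0}-\Psi_2,\qquad\Psi_2\ge0,\qquad\mathbb E\Psi_2^*=o(1).$$
Average these two bounds with weights $1-\vartheta$ and $\vartheta$. The constants cancel, so $Y/S\ge\vartheta/220-\Psi_1-\Psi_2$. Since $\mathbb E\rho\ge1/6$, we obtain
$$\dot{\mathcal V}\le-\vartheta/1320+o(1)\le-\Delta.$$

**Completion of the proof.** Choose $\varepsilon_0$ small enough for all the preceding estimates. The two cases show that, for every $q$,
$$\dot{\mathcal V}\le d\Delta-\Delta\,1_{\{\|q-\bar\pi\|_1\ge d\}}.$$
By Lemma 3, $\mathcal V(\theta_t)-\sum_{i<t}\eta_i\dot{\mathcal V}(\theta_i)$ converges almost surely. Since $\mathcal V\ge0$ and $\sum\eta_i=\infty$, the weighted fraction of iterations with $\|q_i-\bar\pi\|_1\ge d$ has limit superior at most $d$. Together with (6), this bounds the limit superior in the theorem by $d+2d+2\sigma/Z_0\le\zeta$. ∎
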